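\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\EE}{\mathcal E}
\newcommand{\II}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\Uad}{\mathbb U_{ad}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\begin{document}
\title[Uniqueness thresholds for the controlled LLB equation]{Sharp short-horizon uniqueness thresholds for the magnetization control problem of the 2D and 3D Landau--Lifshitz--Bloch equation}
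\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study uniqueness in the tracking problem for the Landau--Lifshitz--Bloch equation on a short horizon $T$. The domain is smooth and bounded in $\R^n$, $n=2,3$, and the control consists of box-constrained currents in finitely many coils. The initial state $m_0\in H^2$ and the coil fields in $H^1$ need not be small. We identify an explicit closed set $\CC$ that governs uniqueness on bounded sets of rescaled targets. Outside an $O(T^{1/4})$ neighbourhood of $\CC$, the first-order condition has exactly one solution, which is the global optimum. Conversely, if the coils are linearly independent and the lower bounds lie strictly below the upper bounds, each point of $\CC$ is within $O(T^{1/4})$ of a target with at least two optimal controls. If the bounds are also constant, the infimum $\rho(T)$ of the norms of such targets satisfies $T\rho(T)\to1/\kappa$ with an explicit $\kappa\ge0$. For one coil $B$ we have $\kappa=\|(m_0\times B)\times B\|_{L^2}$. The uniqueness condition of Patnaik and Sakthivel reaches only terminal targets of size $O(T^{-1/2})$. For one coil with $\kappa>0$ and constant bounds we also find, outside one borderline case, the threshold when the running target is prescribed.
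\end{abstract}
\maketitle

\section{Introduction}

The Landau--Lifshitz--Bloch (LLB) equation of Garanin \cite{Ga} describes a ferromagnet so hot that both the direction and the length of its magnetization vary. Above the Curie temperature the two damping parameters coincide. With all physical constants set to one, the spin polarization $m$ in an applied field $u$ then satisfies $m_t=\cA(m)+u+m\times u$, where
$$\cA(m):=\Delta m+m\times\Delta m-(1+|m|^2)m .$$

We consider the control problem introduced by Patnaik and Sakthivel \cite{PS}. Let $\Omega\subset\R^n$, $n=2,3$, be a smooth bounded domain with outer normal $\eta$, and put $\Omega_T=\Omega\times(0,T)$. The field $\zeta(U)=\sum_{k=1}^NU_k(t)B_k(x)$ is produced by $N$ fixed coils carrying currents $U_k$, so that
\begin{equation}\label{state}
\begin{cases}
m_t=\cA(m)+\zeta(U)+m\times\zeta(U)&\text{in }\Omega_T,\\
\partial m/\partial\eta=0&\text{on }\partial\Omega\times(0,T),\\
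m(\cdot,0)=m_0&\text{in }\Omega .
\end{cases}
\end{equation}
Our standing assumptions are
\begin{equation}\label{data}
m_0\in H^2_\eta:=\{v\in H^2(\Omega;\R^3):\partial v/\partial\eta=0\},\qquad B_1,\dots,B_N\in H^1(\Omega;\R^3).
\end{equation}
A \emph{target} is a pair $y=(m_d,m_\Omega)\in Y:=L^2(\Omega_T;\R^3)\times L^2(\Omega;\R^3)$. Writing $m_U$ for the solution of \eqref{state}, the problem (OCP) is to minimize
\begin{equation}\label{cost}
\II(U)=\frac12\|m_U-m_d\|^2_{L^2(\Omega_T)}+\frac12\|m_U(T)-m_\Omega\|^2_{L^2(\Omega)}+\frac12\|U\|^2_{L^2(0,T;\R^N)}
\end{equation}
over the box $\Uad=\{U\in L^2(0,T;\R^N):a_k\le U_k\le b_k\text{ a.e. for all }k\}$. This problem is not convex. We ask which targets have a unique optimal control when $T$ is small.

\medskip
{\bf A brief survey of earlier work.}
Weak solutions of the LLB equation were constructed by Le \cite{Le}. Strong solutions are studied in \cite{LST}, and a model with a singular potential in \cite{So}. For (OCP), Patnaik and Sakthivel \cite{PS} proved existence and derived first- and second-order conditions, assuming small data when $n=3$. Their principal results are a criterion for global optimality and a condition on $T$ for uniqueness \cite[Theorems 2.7 and 2.8]{PS}, in the line of \cite{ADH,EK}. The condition on $T$ is quadratic in the adjoint state, and it forces $\|m_\Omega\|_{L^2}=O(T^{-1/2})$ as $T\to0$ (Remark \ref{R-compare}).

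For bilinear systems with a linear drift, a scalar control and a bounded control operator, El Mezegueldy and Dardour \cite{ED} obtain sufficient conditions for uniqueness from the Lipschitz dependence of the state on the $L^1$ norm of the control. That dependence goes back to \cite{BMS}, and we use an analogue of it for the quasilinear system \eqref{state}. In the opposite direction, Pighin \cite{Pi} constructed semilinear tracking problems with two minimizers. Christof and Hafemeyer \cite{CH} showed that non-uniqueness occurs for every non-affine, weakly continuous control-to-state map when there are no constraints and both the desired state and a desired control may be chosen. We know of no earlier result that locates the onset of non-uniqueness for (OCP).

\medskip
{\bf Main contributions.}
All our results concern short horizons. They hold under \eqref{data} for bounds $a,b$ in a fixed ball of $L^2$, with no smallness of $m_0$, $B_k$, $a$ or $b$ in either dimension.

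Theorem \ref{T1} gives an explicit set $\CC$ of rescaled targets such that, on bounded sets, uniqueness and global quadratic growth hold outside an $O(T^{1/4})$ neighbourhood of $\CC$. For linearly independent coils and $a_k<b_k$, non-uniqueness occurs within $O(T^{1/4})$ of every point of $\CC$, so the criterion is necessary and sufficient up to that error.

Theorem \ref{T2} translates this into the norms of the two targets. Uniqueness persists up to $\|m_\Omega\|\sim T^{-1}$ and $\|m_d\|\sim T^{-3/2}$. For independent coils and constant bounds $a_k<b_k$, both exponents and the constants are optimal, unless $m_0,B_1,\dots,B_N$ are pointwise collinear. Thus for a terminal target of large size $r$, the restriction $T\lesssim r^{-2}$ of \cite{PS} is replaced by $T<(1-o(1))/(\kappa r)$.

Theorem \ref{T3} treats one coil with $\kappa>0$, constant bounds and a prescribed $m_d$, outside one borderline case. The threshold can then be strictly larger. It depends on the width of the box and on the Lie bracket of the drift with the control field.

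The quadratic form behind $\CC$ is the second-order term of the classical Volterra expansion of a control system \cite{AS}. The fixed point argument for non-uniqueness adapts an idea from the theory of Chebyshev sets \cite{Kl,Vl}, whose relevance to tracking problems is explained in \cite{CH}. The proof of Theorem \ref{T3} uses Goh's transformation \cite{Go,ABK}.

\medskip
Section \ref{S2} contains the statements and some inequalities. Section \ref{S3} gives estimates that are uniform in $T$ and an expansion of the cost. The two parts of Theorem \ref{T1} are proved in Sections \ref{S4} and \ref{S5}, and Theorems \ref{T2} and \ref{T3} in Sections \ref{S6} and \ref{S7}.

\section{Main Results, Function Spaces and Inequalities}\label{S2}

\subsection{Main Results}
We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $L^pX$ for $L^p(0,T;X)$. A \emph{regular solution} of \eqref{state} is a solution in
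$$\mathcal M:=\{m\in L^2(0,T;H^3\cap H^2_\eta):m_t\in L^2H^1\}\subset C([0,T];H^2_\eta).$$
On the unit time interval we use the spaces
$$\LL:=L^2(0,1;\R^N),\qquad \HH:=L^2(0,1;L^2(\Omega;\R^3)),\qquad \HH^1:=H^1(0,1;L^2(\Omega;\R^3)).$$
The inner products and norms of $\LL$ and $\HH$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We fix $R>0$ and assume throughout that
\begin{equation}\label{bounds}
a_k\le b_k\ \text{ a.e.},\qquad \|a\|_{L^2(0,T;\R^N)}+\|b\|_{L^2(0,T;\R^N)}\le R .
\end{equation}
We show in Section \ref{S3} that, for small $T$, every $U\in\Uad$ has a regular solution and (OCP) has an optimal control, by which we always mean a global minimizer. A control $\widetilde U\in\Uad$ is \emph{stationary} if $\II'(\widetilde U)[U-\widetilde U]\ge0$ for all $U\in\Uad$. Every local minimizer is stationary.

\begin{Def}[Profile]
The \emph{profile} of a target $y=(m_d,m_\Omega)$ is
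$$\Psi_y(s):=T\Big(m_\Omega+\int_{Ts}^Tm_d(t)\,dt\Big),\qquad 0\le s\le1 .$$
\end{Def}
The map $y\mapsto\Psi_y$ is a bijection from $Y$ onto $\HH^1$, and
\begin{equation}\label{norms}
\|\Psi_y(1)\|_2=T\|m_\Omega\|_2,\qquad \|\Psi_y'\|=T^{3/2}\|m_d\|_{L^2(\Omega_T)} .
\end{equation}
Put $f_k(m):=B_k+m\times B_k$ and $F_k:=f_k(m_0)$. For $\Psi\in\HH$ and $h\in\LL$, with primitive $\hat h(s)=\int_0^sh$, define $\sigma\Psi\in\LL$ and $\QQ(h)\in\HH$ by
$$(\sigma\Psi)_k(s):=(\Psi(s),F_k),\qquad \QQ(h)(s):=2\sum_{j,k=1}^N\hat h_j(s)\,h_k(s)\,F_j\times B_k .$$

\begin{Def}[Critical set]
For $\Psi\in\HH$ let
$$\lambda(\Psi):=\sup\big\{\langle\Psi,\QQ(h)\rangle:\ \|h\|\le1,\ \ (\sigma\Psi)_k\,h_k=0\text{ a.e. for every }k\big\}.$$
The \emph{critical set} is $\CC:=\{\Psi\in\HH:\lambda(\Psi)\ge1\}$.
\end{Def}
The set $\CC$ is closed and depends only on $m_0$ and the coils. Distances to it are taken in $\HH$, with $\dist(\Psi,\emptyset)=\infty$.

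\begin{Thm}[Uniqueness and non-uniqueness]\label{T1}
For every $M\ge1$ there are $T_0,C_*>0$, depending only on $\Omega$, $m_0$, the coils, $R$ and $M$, such that the following holds for $T\le T_0$ and all bounds satisfying \eqref{bounds}.
\begin{enumerate}[(i)]
\item Suppose that $\|\Psi_y\|\le M$ and $\dist(\Psi_y,\CC)\ge d$, where $C_*T^{1/4}\le d\le1$. Then there is exactly one stationary control $\widetilde U$. It is the unique optimal control, and
\begin{equation}\label{growth}
\II(U)\ge\II(\widetilde U)+\frac{d}{8M}\,\|U-\widetilde U\|^2_{L^2(0,T;\R^N)}\qquad\text{for all }U\in\Uad .
\end{equation}
\item Suppose that $B_1,\dots,B_N$ are linearly independent and that $a_k<b_k$ a.e. for all $k$. Then for each $\Psi\in\CC$ with $\|\Psi\|\le M$ there is a target $y$ with $\|\Psi_y-\Psi\|\le C_*T^{1/4}$ that has at least two optimal controls.
\end{enumerate}
\end{Thm}

Part (i) is not a smallness condition on the profile. For instance, $\lambda(\Psi)=0$ whenever every $(\sigma\Psi)_k$ is nonzero almost everywhere. To obtain the best condition in terms of norms alone, put, for $\alpha,\beta\ge0$,
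$$\mathcal D(\alpha,\beta):=\{\Psi\in\HH^1:\|\Psi(1)\|_2\le\alpha,\ \|\Psi'\|\le\beta\},\qquad
\Lambda(\alpha,\beta):=\sup_{\mathcal D(\alpha,\beta)}\lambda,\qquad \kappa:=\Lambda(1,0).$$

\begin{Thm}[Sharp size of the targets]\label{T2}
Let $\alpha,\beta\ge0$.
\begin{enumerate}[(i)]
\item If $\Lambda(\alpha,\beta)<1$, there are $\varepsilon,T_0>0$ such that, for $T\le T_0$ and all bounds satisfying \eqref{bounds}, every target with
\begin{equation}\label{size}
T\|m_\Omega\|_2\le\alpha+\varepsilon,\qquad T^{3/2}\|m_d\|_{L^2(\Omega_T)}\le\beta+\varepsilon
\end{equation}
has exactly one stationary control, and hence exactly one optimal control.
\end{enumerate}
Assume now that the coils are linearly independent and that the bounds are fixed constants $a_k<b_k$.
\begin{enumerate}[(i),start=2]
\item If $\Lambda(\alpha,\beta)\ge1$, then for each $\varepsilon>0$ and all sufficiently small $T$ some target satisfying \eqref{size} has at least two optimal controls.
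\item Let $\rho(T)$ be the infimum of $\|y\|_Y$ over the targets with at least two optimal controls. Then
$$\lim_{T\to0}T\rho(T)=\frac1\kappa\in(0,\infty].$$
\end{enumerate}
\end{Thm}

\begin{Rem}[The constants]\label{R-const}
For one coil $B$ write $F=F_1$ and $\Gamma:=F\times B=(m_0\times B)\times B$. Then $(\Gamma,F)=0$ and $\QQ(h)=(\hat h^2)'\,\Gamma$. An integration by parts gives
$$\Lambda(\alpha,\beta)=\|\Gamma\|_2\sup_{\|h\|\le1}\big(\alpha\,\hat h(1)^2+\beta\,\|\hat h\|^2_{L^4(0,1)}\big),\qquad \kappa=\|(m_0\times B)\times B\|_2 .$$

For two coils and $m_0=0$ we have $\QQ(h)=2(\hat h_1h_2-\hat h_2h_1)B_1\times B_2$. The form $\int_0^1(\hat h_1h_2-\hat h_2h_1)$ is diagonal in the basis $h_1+ih_2=e^{i(2l+1)\pi s}$, $l\in\mathbb Z$, with eigenvalues $1/((2l+1)\pi)$. Hence $\kappa=\frac2\pi\|B_1\times B_2\|_2$.

In general, testing with one and then two nonzero components of $h$ shows that $\kappa=0$ exactly when $m_0\times B_k=B_j\times B_k=0$ for all $j,k$. In that case $\QQ=0$ and $\CC$ is empty. If $\kappa>0$, then also $\Lambda(0,1)>0$, as one sees by cutting off a constant profile near $s=1$. Under the assumptions of (ii), neither exponent in \eqref{size} can then be improved.
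\end{Rem}

The examples in Theorem \ref{T2} are obtained by adjusting both $m_d$ and $m_\Omega$. We now prescribe $m_d$. Let $N=1$, let $F$ and $\Gamma$ be as in Remark \ref{R-const}, and define the bracket
$$D:=\cA'(m_0)F-\cA(m_0)\times B\in H^1(\Omega)^*.$$
Here, for $z,\psi\in H^1$,
$$\langle\cA'(m_0)z,\psi\rangle:=-(\nabla z+m_0\times\nabla z+z\times\nabla m_0,\nabla\psi)-\big((1+|m_0|^2)z+2(m_0\cdot z)m_0,\psi\big).$$

\begin{Thm}[Prescribed running target]\label{T3}
Let $N=1$ and $\Gamma\ne0$. Let the bounds be constants $a<b$, and assume that $D\notin\pm(b-a)\Gamma+\R F$. Fix $m_d\in L^2(\Omega\times(0,1))$. Let $\rho_\Omega(T)$ be the infimum of $\|m_\Omega\|_2$ over all $m_\Omega$ for which $(m_d|_{\Omega_T},m_\Omega)$ has at least two optimal controls. Then
\begin{equation}\label{rOmega}
\lim_{T\to0}T\rho_\Omega(T)=\inf\Big\{\|\psi\|_2:\ \psi\in H^2_\eta,\ (\psi,F)=0,\ (\psi,\Gamma)>\max\Big(1,\frac{|\langle D,\psi\rangle|}{b-a}\Big)\Big\},
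\end{equation}
where $\inf\emptyset=\infty$. If $B\notin H^2_\eta$, the limit equals $1/\kappa$. If $B\in H^2_\eta$, then $D\in L^2$, and the limit equals $1/\kappa$ if and only if $|(D,\Gamma)|\le(b-a)\|\Gamma\|_2^2$.
\end{Thm}

For constant vectors $m_0$ and $B$ the last inequality reads $2|m_0\cdot B|\le(b-a)|B|^2$, so both alternatives occur.

\subsection{Inequalities}
For $n=2,3$ we use the embedding $H^1\subset L^6$, the elliptic estimate $\|z\|_{H^{l+2}}\le C(\|z\|_2+\|\Delta z\|_{H^l})$ for $z\in H^2_\eta$ and $l=0,1$, and the standard inequalities
\begin{gather}
\|z\|_3\le C\|z\|_2^{1/2}\|z\|_{H^1}^{1/2},\qquad \|z\|_\infty+\|\nabla z\|_3\le C\|z\|_{H^1}^{1/2}\|z\|_{H^2}^{1/2},\label{GN}\\
\|z\times v\|_{H^1}\le C(\|z\|_\infty+\|\nabla z\|_3)\|v\|_{H^1}.\label{prod}
\end{gather}
Since $\sup|\hat h|\le\|h\|$, we also have
\begin{equation}\label{Qlip}
\|\QQ(h)-\QQ(g)\|\le C(\|h\|+\|g\|)\|h-g\| .
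\end{equation}
Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the finite-dimensional span of all $F_k$ and $F_j\times B_k$. It acts on $\HH$ pointwise in $s$.

\begin{Lem}\label{L-lambda}
\begin{enumerate}[(i)]
\item The function $\lambda$ is positively homogeneous and upper semicontinuous on $\HH$, and $\lambda(\Pi\Psi)=\lambda(\Psi)$.
\item If $\|h\|\le1$ and $\sum_k\int_0^1|(\sigma\Psi)_kh_k|\le\delta^2$, then there is $\Psi^*\in\HH$ with
$$\|\Psi^*\|\le\|\Psi\|,\qquad \|\Psi^*-\Psi\|\le C\delta,\qquad \langle\Psi,\QQ(h)\rangle\le\lambda(\Psi^*)+C(1+\|\Psi\|)\delta .$$
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Only semicontinuity needs proof. Let $\Psi^i\to\Psi$, and let $h^i$ be admissible in the definition of $\lambda(\Psi^i)$. Along a subsequence $h^i\rightharpoonup h$, and the primitives converge uniformly. Hence $\|h\|\le1$, $(\sigma\Psi)_kh_k=0$ and $\QQ(h^i)\rightharpoonup\QQ(h)$. It follows that $\langle\Psi^i,\QQ(h^i)\rangle\to\langle\Psi,\QQ(h)\rangle\le\lambda(\Psi)$.

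(ii) Let $I(s)=\{k:|(\sigma\Psi)_k(s)|<|h_k(s)|\}$. Put $h_k^*(s)=h_k(s)$ for $k\in I(s)$ and $h^*_k(s)=0$ otherwise. Let $\Psi^*(s)$ be the orthogonal projection of $\Psi(s)$ onto $\{F_k:k\in I(s)\}^\perp$. Then $h^*$ is admissible for $\lambda(\Psi^*)$. There are finitely many index sets, so
$$\|\Psi^*(s)-\Psi(s)\|_2^2+|h^*(s)-h(s)|^2\le C\sum_k\min\big(|(\sigma\Psi)_k(s)|,|h_k(s)|\big)^2\le C\sum_k|(\sigma\Psi)_k(s)h_k(s)| .$$
Integrate in $s$ and use \eqref{Qlip}.
\end{proof}

\section{Regular Solution and Expansion of the Cost}\label{S3}

In Sections \ref{S3}--\ref{S5} the constants $C$ depend only on $\Omega$, $m_0$, the coils, $R$ and, where it appears, $M$. They do not depend on $T$.

\subsection{Uniform Estimates on Short Horizons}
We quote two facts from \cite{PS}. The first is \cite[Theorem 2.2 and its proof]{PS}: system \eqref{state} has a unique regular solution on any initial interval on which $\int(1+\|\zeta(U)\|_{H^1}^2)\,dt$ is less than a positive number determined by $\Omega$ and a bound for $\|m_0\|_{H^2}$. A solution therefore continues as long as its $H^2$ norm stays bounded.

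The second concerns the linearization at a regular solution $m=m_U$,
$$Lz:=\Delta z+m\times\Delta z+L_0z,\qquad L_0z:=z\times\Delta m+z\times\zeta(U)-(1+|m|^2)z-2(m\cdot z)m .$$
By \cite[Lemma 4.1]{PS}, for $g\in L^2H^1$ the problem $z_t=Lz+g$, $z(0)=0$, has a unique solution $z\in\mathcal M$, and
\begin{equation}\label{linH2}
\|z\|_{L^\infty H^2}+\|z\|_{\mathcal M}\le C\|g\|_{L^2H^1}.
\end{equation}
The constant is controlled by the horizon, $\|m\|_{L^\infty H^2\cap L^2H^3}$ and $\|U\|_{L^2}$.

\begin{Lem}\label{L-state}
There is $T_1\in(0,1]$ such that, for $T\le T_1$ and $\|U\|_{L^2(0,T)}\le R+1$, system \eqref{state} has a unique regular solution, and
\begin{equation}\label{apriori}
\|m\|_{L^\infty H^2}+\|m\|_{L^2H^3}+\|m_t\|_{L^2H^1}\le C,\qquad \|m-m_0\|_{L^\infty H^1}\le CT^{1/2}.
\end{equation}
The constant in \eqref{linH2} is independent of $T$ and $U$. Moreover, if $z\in L^2H^2_\eta$ satisfies $z_t\in L^2L^2$, $z(0)=0$ and $z_t=Lz+g_1+g_2$, then
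\begin{equation}\label{linH1}
\|z\|_{L^\infty H^1}+\|z\|_{L^2H^2}+\|Lz\|_{L^2L^2}\le C\big(\|g_1\|_{L^1H^1}+\|g_2\|_{L^2L^2}\big).
\end{equation}
\end{Lem}

\begin{proof}
Let $X=1+\|m\|_2^2+\|\Delta m\|_2^2$. Since $\Delta m$ has mean zero, \eqref{GN} and \eqref{prod} give
\begin{gather*}
\|\nabla m\times\Delta m\|_2\le\|\nabla m\|_6\|\Delta m\|_3\le CX^{3/4}\|\nabla\Delta m\|_2^{1/2},\\
\|f_k(m)\|_{H^1}\le CX^{1/2},\qquad \|(1+|m|^2)m\|_{H^1}\le CX^{3/2}.
\end{gather*}
Test \eqref{state} with $m$ and its gradient with $-\nabla\Delta m$. The term $m\times\nabla\Delta m$ drops out, and Young's inequality gives
$$X'+\|\nabla\Delta m\|_2^2\le CX^3+C|U|^2X .$$
The function $Z=X\exp(-C\int_0^t|U|^2)$ satisfies $Z'\le Ce^{2C(R+1)^2}Z^3$. It is therefore bounded up to a time $T_1$ that does not depend on $U$. This proves existence and the first two bounds in \eqref{apriori}. The bound on $m_t$ follows from the equation, and it implies the last bound. Extending $U$ and $g$ by zero to $(0,T_1)$ shows that \eqref{linH2} is uniform.

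We have $\|L_0z\|_2\le\vartheta\|z\|_{H^1}$, where $\vartheta=C(1+\|m\|_{H^3}+|U|)$ is bounded in $L^2(0,T)$. Testing the equation for $z$ with $z-\Delta z$ gives
$$\frac{d}{dt}\|z\|_{H^1}^2+\|\Delta z\|_2^2\le C\vartheta^2\|z\|_{H^1}^2+2\|g_1\|_{H^1}\|z\|_{H^1}+C\|g_2\|_2^2 .$$
Gronwall's inequality bounds the first two terms in \eqref{linH1}. The third is bounded because $\|Lz\|_2\le C\|\Delta z\|_2+\vartheta\|z\|_{H^1}$.
\end{proof}

From now on $T\le T_1$. The map $(m,U)\mapsto(m_t-\cA(m)-\sum_kU_kf_k(m),\,m(0))$ is a continuous polynomial from $\mathcal M\times L^2(0,T;\R^N)$ to $L^2H^1\times H^2_\eta$. On the affine subspace $m(0)=m_0$, the derivative of its first component with respect to $m$ is an isomorphism onto $L^2H^1$, by \eqref{linH2}. The implicit function theorem shows that $U\mapsto m_U\in\mathcal M$ is smooth for $\|U\|_{L^2}<R+1$. By \eqref{apriori}, the Aubin--Lions lemma and uniqueness, this map is also weakly sequentially continuous.

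\subsection{The Rescaled Cost}
For $u\in\LL$ put $U(t)=u(t/T)$, so that $\|U\|_{L^2(0,T)}^2=T\|u\|^2$. Let $K\subset\LL$ be the box that corresponds to $\Uad$. We keep the letters $a,b$ for its bounds. By \eqref{bounds}, $\|u\|\le RT^{-1/2}$ on $K$. Define
$$\EE(u)(s):=(\partial_tm_U)(Ts),\qquad e(u):=\frac1{2T}\big(\|m_U\|^2_{L^2L^2}+\|m_U(T)\|_2^2\big),$$
and, for any $\Psi\in\HH$,
\begin{equation}\label{j}
j_\Psi(u):=\frac12\|u\|^2+e(u)-\frac1T\langle\Psi,\EE(u)\rangle .
\end{equation}
An integration by parts in time gives
$$\langle\Psi_y,\EE(u)\rangle=\int_0^T(m_d,m_U)\,dt+(m_\Omega,m_U(T))-T^{-1}(\Psi_y(0),m_0).$$
Hence $\II(U)-Tj_{\Psi_y}(u)$ does not depend on $U$, and (OCP) is the problem of minimizing $j_{\Psi_y}$ on $K$. Each $j_\Psi$ is weakly lower semicontinuous on the weakly compact set $K$, so it has a minimizer. We write
$$q_\Psi(h):=\|h\|^2-\langle\Psi,\QQ(h)\rangle .$$

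\begin{Pro}\label{P-exp}
For $\|u\|\le RT^{-1/2}$, $\Psi\in\HH$ and $h\in\LL$,
\begin{align}
\|\EE'(u)^*\Psi-\sigma\Psi\|&\le CT^{1/2}\|\Psi\|,\label{E1}\\
\|T\nabla j_\Psi(u)+\sigma\Psi\|&\le CT^{1/2}(1+\|\Psi\|),\label{grad}\\
|j_\Psi''(u)[h,h]-q_\Psi(h)|&\le CT^{1/4}(1+\|\Psi\|)\|h\|^2 .\label{hess}
\end{align}
\end{Pro}

\begin{proof}
Let $\|h\|=1$ and $V(t)=h(t/T)$, so that $\|V\|_{L^2}=T^{1/2}$ and $\|V\|_{L^1}\le T$. The first and second derivatives $z$ and $w$ of $m_U$ in the direction $V$ vanish at $t=0$ and solve
$$z_t=Lz+\sum_kV_kf_k(m),\qquad w_t=Lw+g_1+g_2,$$
where $g_1=2z\times\zeta(V)$ and $g_2=2z\times\Delta z-2|z|^2m-4(m\cdot z)z$. The functions $f_k(m)$ are bounded in $L^\infty H^1$. Hence \eqref{linH1} and \eqref{linH2} give
\begin{equation}\label{z1}
\|z\|_{L^\infty H^1}+\|z\|_{L^2H^2}+\|Lz\|_{L^2L^2}\le CT,\qquad \|z\|_{L^\infty H^2}\le CT^{1/2}.
\end{equation}
Let $z^0(t)=T\sum_k\hat h_k(t/T)F_k$. Then $(z-z^0)_t=Lz+(m-m_0)\times\zeta(V)$. By \eqref{apriori} and \eqref{z1},
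\begin{equation}\label{z2}
\|(z-z^0)_t\|_{L^2L^2}\le CT,\qquad \|z-z^0\|_{L^\infty L^2}\le CT^{3/2}.
\end{equation}
The substitution $t=Ts$ multiplies $L^2L^2$ norms by $T^{-1/2}$. So $\|\EE'(u)h-\sum_kh_kF_k\|\le CT^{1/2}$, and \eqref{E1} follows by duality.

From \eqref{GN}, \eqref{z1} and \eqref{z2} we get
$$\|z\|_{L^\infty L^\infty}+\|\nabla z\|_{L^\infty L^3}\le CT^{3/4},\qquad \|z-z^0\|_{L^\infty L^3}\le CT^{5/4}.$$
Together with \eqref{prod}, \eqref{z1} and $B_k\in L^6$, this yields
$$\|g_1\|_{L^1H^1}+\|g_2\|_{L^2L^2}+\|g_1-2z^0\times\zeta(V)\|_{L^2L^2}\le CT^{7/4}.$$
By \eqref{linH1}, $\|w\|_{L^\infty H^1}+\|Lw\|_{L^2L^2}\le CT^{7/4}$. Therefore $\|w_t-2z^0\times\zeta(V)\|_{L^2L^2}\le CT^{7/4}$. At $t=Ts$ we have $2z^0\times\zeta(V)=T\QQ(h)(s)$, so
$$\|T^{-1}\EE''(u)[h,h]-\QQ(h)\|\le CT^{1/4}.$$
The bounds on $z$ and $w$ in $L^\infty L^2$ also give $|e'(u)h|\le C$ and $|e''(u)[h,h]|\le CT^{3/4}$. Since $T\|u\|\le RT^{1/2}$, differentiating \eqref{j} gives \eqref{grad} and \eqref{hess}.
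\end{proof}

\section{Global Optimality and Uniqueness of Optimum}\label{S4}

By \eqref{grad}, the gradient is of order $1/T$ where $\sigma\Psi$ is not small. A competitor that differs substantially from a stationary control there pays a large first-order cost. In the remaining directions the Hessian is controlled by $\lambda$.

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Write $\Psi=\Psi_y$. Let $\tilde u$ be stationary, let $\gamma=\nabla j_\Psi(\tilde u)$, and let $u=\tilde u+rh\in K$ with $\|h\|=1$ and $0<r\le2RT^{-1/2}$. Since $K$ is a box, stationarity gives $\gamma_kh_k\ge0$ a.e. for each $k$. Taylor's formula and \eqref{hess} give
\begin{equation}\label{taylor}
j_\Psi(u)-j_\Psi(\tilde u)\ge r\sum_k\int_0^1|\gamma_kh_k|\,ds+\frac{r^2}2\big(q_\Psi(h)-CT^{1/4}\big).
\end{equation}
We must show that the left side is at least $dr^2/(8M)$. We may assume that it is at most $r^2$. As $|q_\Psi(h)|\le C$, it follows from \eqref{taylor} that $\sum_k\int|\gamma_kh_k|\le Cr\le CT^{-1/2}$. By \eqref{grad},
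$$\sum_k\int_0^1|(\sigma\Psi)_kh_k|\,ds\le CT^{1/2}.$$
Lemma \ref{L-lambda}(ii) provides $\Psi^*$ with
$$\|\Psi^*\|\le M,\qquad \|\Psi^*-\Psi\|\le CT^{1/4},\qquad q_\Psi(h)\ge1-\lambda(\Psi^*)-CT^{1/4}.$$
If $C_*$ is large, then $\|\Psi^*-\Psi\|<d/2$. With $\theta=d/(2M)\le\frac12$, the point $(1+\theta)\Psi^*$ is at distance less than $d$ from $\Psi$, so it is not in $\CC$. Hence $\lambda(\Psi^*)\le(1+\theta)^{-1}\le1-d/(3M)$. After enlarging $C_*$, inequality \eqref{taylor} gives
$$j_\Psi(u)-j_\Psi(\tilde u)\ge\frac{r^2}2\Big(\frac d{3M}-CT^{1/4}\Big)\ge\frac{d}{8M}\,r^2 .$$
Multiplying by $T$ gives \eqref{growth}. Thus every stationary control is a strict global minimizer, and there is at most one. An optimal control exists and is stationary.
\end{proof}

\begin{Rem}[Comparison with \cite{PS}]\label{R-compare}
Suppose that some $B_k\ne0$. The hypothesis of \cite[Theorem 2.8]{PS} implies $C_2\,T\|\phi\|^2_{L^\infty L^2}\le C$. Here $\phi$ is the adjoint state, with $\phi(T)=m_{\widetilde U}(T)-m_\Omega$, and $C_2$ is the square of a Lipschitz constant of $U\mapsto m_U\in\mathcal M$. The norm of $\mathcal M$ dominates $\|m_t\|_{L^2L^2}$, so \eqref{z2} shows that $C_2$ stays bounded below as $T\to0$. That hypothesis therefore forces $\|m_\Omega\|_2\le CT^{-1/2}$.
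\end{Rem}

\section{Non-uniqueness of Optimum}\label{S5}

\subsection{A Fixed Point Lemma}
A stationary control with an indefinite Hessian is not optimal, but this alone does not produce two global minimizers. We obtain them by varying the target in a finite-dimensional family.

Let $\Phi\in\HH$. We can write $\langle\Phi,\QQ(g)\rangle=\langle\mathcal Kg,g\rangle$ with a self-adjoint Hilbert--Schmidt operator $\mathcal K$ on $\LL$, and $\|\mathcal K\|\le C\|\Phi\|$. Choose a finite-dimensional space $E\subset\LL$ of polynomials whose orthogonal projection $\pi$ satisfies $\|\mathcal K-\pi\mathcal K\pi\|\le\frac12$. Put $\mu=\frac12\|\mathcal K\|$. Then
\begin{equation}\label{garding}
q_\Phi(g)+2\mu\|\pi g\|^2\ge\tfrac12\|g\|^2\qquad\text{for all }g\in\LL .
\end{equation}
Let $\mathbb B_\Phi:=\{\ell\in E:\|\ell\|\le\mu\diam K\}$.

\begin{Lem}\label{L-fix}
Let $0<\tau\le\frac12$, and let $\bar u,h,\gamma\in\LL$ satisfy
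$$\bar u\pm h\in K,\qquad q_\Phi(h)<-\tau\|h\|^2,\qquad \langle\gamma,u-\bar u\rangle\ge0\quad\text{for all }u\in K .$$
Let $\ell\mapsto\Psi_\ell$ be a continuous map from $\mathbb B_\Phi$ to $\HH$ such that
\begin{equation}\label{family}
\nabla j_{\Psi_\ell}(\bar u)=\gamma-\ell,\qquad |j''_{\Psi_\ell}(u)[g,g]-q_\Phi(g)|\le\tau\|g\|^2\quad(u\in K,\ g\in\LL).
\end{equation}
If a continuous map $\ell\mapsto\widetilde\Psi_\ell\in\HH$ is uniformly close enough to $\ell\mapsto\Psi_\ell$, then $j_{\widetilde\Psi_\ell}$ has at least two minimizers on $K$ for some $\ell\in\mathbb B_\Phi$.
\end{Lem}

\begin{proof}
Put $\delta=-\frac14(q_\Phi(h)+\tau\|h\|^2)>0$. Since $\EE(K)$ is bounded in $\HH$, we have $|j_{\widetilde\Psi_\ell}-j_{\Psi_\ell}|<\delta$ on $K$ for all $\ell$ once the two maps are close enough.

Suppose that each $j_{\widetilde\Psi_\ell}$ has only one minimizer $u(\ell)$. These functionals are weakly lower semicontinuous and depend continuously on $\ell$, uniformly on $K$. So $\ell\mapsto u(\ell)$ is weakly continuous, and $\ell\mapsto-\mu\pi(u(\ell)-\bar u)$ is a continuous map of $\mathbb B_\Phi$ into itself. By Brouwer's theorem it has a fixed point $\ell$. With $g=u(\ell)-\bar u$, Taylor's formula, \eqref{family} and \eqref{garding} give
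$$j_{\Psi_\ell}(u(\ell))-j_{\Psi_\ell}(\bar u)\ge\langle\gamma,g\rangle+\mu\|\pi g\|^2+\tfrac12q_\Phi(g)-\tfrac\tau2\|g\|^2\ge0 .$$
They also give
$$\tfrac12\big(j_{\Psi_\ell}(\bar u+h)+j_{\Psi_\ell}(\bar u-h)\big)-j_{\Psi_\ell}(\bar u)\le-2\delta .$$
Hence $j_{\widetilde\Psi_\ell}$ is smaller at one of the points $\bar u\pm h$ than at $u(\ell)$, a contradiction.
\end{proof}

\subsection{Construction of the Targets}
Assume that the coils are linearly independent. Since $|v+m_0\times v|\ge|v|$ pointwise, so are the $F_k$. We may therefore fix $\psi_1,\dots,\psi_N\in H^2_\eta$ with $(\psi_j,F_k)=\delta_{jk}$. Define $\iota:\LL\to\HH$ by $\iota c=\sum_jc_j\psi_j$. Then $\sigma\iota$ is the identity.

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Let $\Phi=(1+2\tau)\Psi$, with $\tau\in(0,\frac12]$ to be chosen. The constants below do not depend on $\tau$. As $\lambda(\Phi)\ge1+2\tau$, there is $h$ with $(\sigma\Phi)_kh_k=0$ for all $k$ and $q_\Phi(h)<-\tau\|h\|^2$. For a large integer $i$, replace $h_k$ by zero where $|h_k|>i(b_k-a_k)$, and then divide $h$ by $2i$. Since $a_k<b_k$ a.e., both properties are preserved, and now $|h_k|\le(b_k-a_k)/2$.

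Let $\bar u_k(s)$ equal $b_k(s)$, $a_k(s)$ or their mean, according as $(\sigma\Phi)_k(s)$ is positive, negative or zero. Put $\gamma=-T^{-1}\sigma\Phi$. Then $\bar u\pm h\in K$ and $\langle\gamma,u-\bar u\rangle\ge0$ on $K$.

By \eqref{E1}, for small $T$ the operator $\EE'(\bar u)^*\iota$ on $\LL$ has an inverse of norm at most $2$. For $\ell\in\mathbb B_\Phi$ define
$$c_\ell=\big(\EE'(\bar u)^*\iota\big)^{-1}\big(T\nabla j_\Phi(\bar u)+\sigma\Phi+T\ell\big),\qquad \Psi_\ell=\Phi+\iota c_\ell .$$
By \eqref{j}, $T\nabla j_{\Psi_\ell}(\bar u)=T\nabla j_\Phi(\bar u)-\EE'(\bar u)^*\iota c_\ell=T(\gamma-\ell)$. Since $\|\ell\|\le CT^{-1/2}$, estimate \eqref{grad} gives $\|\Psi_\ell-\Phi\|\le CT^{1/2}$. By \eqref{hess} and \eqref{Qlip},
$$|j''_{\Psi_\ell}(u)[g,g]-q_\Phi(g)|\le C_1T^{1/4}\|g\|^2 .$$
Choose $\tau=C_1T^{1/4}$, which is at most $\frac12$ for small $T$. Then \eqref{family} holds, and $\|\Psi_\ell-\Psi\|\le CT^{1/4}$.

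The map $\ell\mapsto\Psi_\ell$ is affine, $E$ has finite dimension, and $\HH^1$ is dense in $\HH$. So this map can be approximated, uniformly on $\mathbb B_\Phi$ and to any accuracy, by affine maps with values in $\HH^1$. Each element of $\HH^1$ is the profile of a target, and Lemma \ref{L-fix} completes the proof.
\end{proof}

\section{Sharp Size of the Targets}\label{S6}

The norms in \eqref{norms} are not continuous on $\HH$. To prove that Theorem \ref{T2}(i) is sharp we therefore need a version of Theorem \ref{T1}(ii) in the norm of $\HH^1$.

\begin{Pro}\label{P-strong}
Let the coils be linearly independent and the bounds be constants $a_k<b_k$. Let $\Psi\in\HH^1$ with $\lambda(\Psi)>1$. Every $\HH^1$ neighbourhood of $\Psi$ contains a profile $\Phi$, constant in $s$ if $\Psi$ is, with the following property. For all small $T$ there is a target $y$ with at least two optimal controls and $\|\Psi_y-\Phi\|_{\HH^1}=O(T)$.
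\end{Pro}

\begin{proof}
As in Section \ref{S5}, choose $h$ with $(\sigma\Psi)_kh_k=0$, $|h_k|\le(b_k-a_k)/2$ and $q_\Psi(h)<0$. For $\delta>0$ put
$$\chi_k=\max\big(-1,\min(1,(\sigma\Psi)_k/\delta)\big),\qquad \bar u_k=\frac{a_k+b_k}2+\frac{b_k-a_k}2\,\chi_k .$$
Then $\bar u\in H^1(0,1;\R^N)$ and $\bar u\pm h\in K$. Also $\delta\chi\to0$ in $H^1$ as $\delta\to0$, because $(\sigma\Psi)_k'=0$ a.e. on the zero set of $(\sigma\Psi)_k$.

Let $\Psi^i$ be the projection of $\Psi$ onto the first $i$ eigenspaces of the Neumann Laplacian, and put
$$\Phi=\Psi^i+\iota\big(\sigma\Psi-\delta\chi-\sigma\Psi^i\big)\in H^1(0,1;H^2_\eta).$$
For large $i$ and small $\delta$, the profile $\Phi$ lies in the given neighbourhood and $q_\Phi(h)<-\tau\|h\|^2$ for some $\tau\in(0,\frac12]$. We have $\sigma\Phi=\sigma\Psi-\delta\chi$. So $\bar u_k=b_k$ where $(\sigma\Phi)_k>0$, and $\bar u_k=a_k$ where $(\sigma\Phi)_k<0$. Hence $\gamma=-T^{-1}\sigma\Phi$ satisfies the hypothesis of Lemma \ref{L-fix}. None of $\Phi,\bar u,h,\tau,\mathbb B_\Phi$ depends on $T$, and constants may now depend on them.

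Let $\bar U(t)=\bar u(t/T)$ and $m=m_{\bar U}$. For $v\in H^2_\eta$ put $L^*v=\Delta(v+v\times m)+L_0^*v$, where $L_0^*$ is the pointwise transpose of $L_0$. Then $(Lz,v)=(z,L^*v)$ for $z\in H^2_\eta$. Since $\bar u$ is bounded, \eqref{apriori} and \eqref{state} give
\begin{equation}\label{Lstar}
\|L^*v\|_2\le C\|v\|_{H^2},\qquad \|m_t\|_{L^\infty L^2}\le C .
\end{equation}
For $\varphi\in H^1(0,T;H^2_\eta)$ consider the target
\begin{equation}\label{target}
m_d=m-\varphi_t-L^*\varphi,\qquad m_\Omega=m(T)+\varphi(T).
\end{equation}
Integrating $\frac d{dt}(\varphi,z)$, with $z$ as in the proof of Proposition \ref{P-exp}, shows that for this target
$$\II'(\bar U)V=\sum_k\int_0^T\big(\bar U_k-(\varphi,f_k(m))\big)V_k\,dt .$$
Take $\varphi(Ts)=T^{-1}\Phi(s)+\sum_jc_j(s)\psi_j$. The first condition in \eqref{family} becomes the linear system
$$\sum_j\big(\psi_j,f_k(m(Ts))\big)\,c_j(s)=\bar u_k(s)+\ell_k(s)-\Big(\Phi(s),\frac{m(Ts)-m_0}T\times B_k\Big),\qquad k=1,\dots,N .$$
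By \eqref{Lstar}, its matrix is $I+O(T)$ in $W^{1,\infty}(0,1)$, and its right side is bounded in $H^1(0,1)$, uniformly for $\ell\in\mathbb B_\Phi$. For small $T$ the solution $c$ is therefore affine in $\ell$ and bounded in $H^1(0,1)$. The profile of \eqref{target} is
$$\Psi_\ell(s)=\Phi(s)+T(\iota c)(s)+Tm(T)+T\int_{Ts}^T(m-L^*\varphi)\,dt .$$
As $\|L^*\varphi\|_{L^\infty L^2}\le C/T$, we get $\|\Psi_\ell-\Phi\|_{\HH^1}\le CT$. By \eqref{hess} and \eqref{Qlip}, the second condition in \eqref{family} holds for small $T$. Apply Lemma \ref{L-fix} with $\widetilde\Psi_\ell=\Psi_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Write $\mathcal D=\mathcal D(\alpha,\beta)$. The set $\Pi\mathcal D\subset\mathcal D$ is compact in $\HH$ and disjoint from the closed set $\CC$. Since $\Pi\CC\subset\CC$ and $\Pi$ is a contraction,
$$\dist(\mathcal D,\CC)\ge\dist(\Pi\mathcal D,\CC)>0 .$$
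Every element of $\mathcal D(\alpha+\varepsilon,\beta+\varepsilon)$ is within $2\varepsilon$ of $\mathcal D$ in $\HH$. By \eqref{norms}, for small $\varepsilon$ the profiles of the targets \eqref{size} form a bounded set at a positive distance from $\CC$. Theorem \ref{T1}(i) applies.

(ii) By homogeneity there is $\Psi\in\mathcal D(\alpha+\varepsilon/2,\beta+\varepsilon/2)$ with $\lambda(\Psi)>1$. Use Proposition \ref{P-strong} and \eqref{norms}.

(iii) Let $\alpha<1/\kappa$, so that $\Lambda(\alpha,0)=\alpha\kappa<1$. If $T\|y\|_Y\le\alpha$, then $T^{3/2}\|m_d\|_{L^2(\Omega_T)}\le\alpha T^{1/2}$, and (i) gives uniqueness for small $T$. Hence $\liminf T\rho(T)\ge1/\kappa$.

Let $\alpha>1/\kappa$. There is a constant profile $\Psi$ with $\|\Psi\|<\alpha$ and $\lambda(\Psi)>1$. Proposition \ref{P-strong} gives a constant $\Phi$ with $\|\Phi\|<\alpha$, and targets with two optimal controls such that $Tm_\Omega\to\Phi$ and $T\|m_d\|_{L^2(\Omega_T)}=O(T^{1/2})$. Hence $\limsup T\rho(T)\le\alpha$.
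\end{proof}

\section{Prescribed Running Target}\label{S7}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\mathcal S$ be the set of $\psi$ on the right side of \eqref{rOmega}, and let $r_*$ be the infimum there. Let $P$ be the projection of $\R$ onto $[a,b]$. We write $j$ for $j_{\Psi_y}$ and $\bar g=\int_0^1g$. Since $m_d$ is fixed, $\Psi_y=Tm_\Omega+O(T^{3/2})$. So if $Tm_\Omega$ stays bounded, \eqref{hess} gives
\begin{equation}\label{hess1}
j''(u)[g,g]=\|g\|^2-(Tm_\Omega,\Gamma)\,\bar g^{\,2}+O(T^{1/4})\|g\|^2 .
\end{equation}
With $z$ as in the proof of Proposition \ref{P-exp}, estimate \eqref{z1} also gives
\begin{equation}\label{grad1}
j'(u)h=\langle u,h\rangle+T^{-1}\big(m_U(T)-m_\Omega,z(T)\big)+O(T^{1/2})\|h\| .
\end{equation}

\noindent\underline{\textit{Step I}}: $\limsup T\rho_\Omega(T)\le r_*$.

Let $\psi\in\mathcal S$, and put $\nu=(\psi,\Gamma)$, $\omega=\langle D,\psi\rangle$ and $\omega_0=\langle\cA'(m_0)F,\psi\rangle$. Consider the terminal targets
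$$m_\Omega=T^{-1}\psi+\big(c+(m_0,F)-\omega_0\big)\psi_1,\qquad c\in\R .$$
Let $m$ be the solution with zero control, and linearize at $u=0$. Since $m\in C([0,T_1];H^2)$, we have, in $L^2(\Omega)$ and uniformly in $s$,
$$T^{-1}(m(Ts)-m_0)\to s\cA(m_0),\qquad L^*(Ts)\psi\to L^*(0)\psi .$$
Moreover $(L^*(0)\psi,F)=\omega_0$. Using $(\psi,F)=0$ and \eqref{z2}, we find
\begin{align*}
T^{-2}(\psi,z(T))&=\int_0^1\Big[\Big(L^*(Ts)\psi,\frac{z(Ts)}T\Big)+h(s)\Big(\psi,\frac{m(Ts)-m_0}T\times B\Big)\Big]ds\\
&=\int_0^1(\omega_0-\omega s)h(s)\,ds+o(1)\|h\| .
\end{align*}
By \eqref{grad1}, \eqref{z2} and \eqref{hess1}, the function $j(u)-j(0)$ converges, uniformly for $u\in K$ and bounded $c$, to
$$j^c(u):=\frac12\|u\|^2-\frac\nu2\,\bar u^{\,2}+\int_0^1(\omega s-c)u(s)\,ds .$$

Let $u_0(s)=P\big(\frac{a+b}2+\omega(\frac12-s)\big)$. Its mean is $x_0=\frac{a+b}2$. It minimizes $\frac12\|u\|^2+\int_0^1(\omega s-x_0-\frac\omega2)u\,ds$ on $K$. Hence, for every $c$, it minimizes $j^c$ among the elements of $K$ with mean $x_0$. The interval $\{a<u_0<b\}$ has length $\min(1,(b-a)/|\omega|)$, which exceeds $1/\nu$. Choose a compact subinterval $J$ with $\nu|J|>1$, and let $g=\varepsilon\mathbf 1_J$ with $\varepsilon>0$ so small that $u_0\pm g\in K$. Then
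$$\tfrac12\big(j^c(u_0+g)+j^c(u_0-g)\big)-j^c(u_0)=\tfrac12\varepsilon^2|J|(1-\nu|J|)<0 .$$

Fix a large $c_1$. By uniform convergence, for small $T$ and $|c|\le c_1$ no minimizer of $j$ has mean $x_0$. If $c_1$ is large enough, minimizers have mean below $x_0$ for $c=-c_1$ and above $x_0$ for $c=c_1$. If the minimizer were unique for all $|c|\le c_1$, its mean would be continuous in $c$, which is impossible. So $\limsup T\rho_\Omega(T)\le\|\psi\|_2$.

\medskip
\noindent\underline{\textit{Step II}}: $D\in L^2$ if and only if $B\in H^2_\eta$.

If $B\in H^2_\eta$, then $F\in H^2_\eta$ and $D\in L^2$. For the converse, let $W(x)$ be the inverse of the matrix $v\mapsto v+m_0(x)\times v$. It is a smooth function of $m_0(x)$, and $B=WF$. Put $\mathcal Pz=\cA'(m_0)z-\cA(m_0)\times Wz$, so that $D=\mathcal PF$.

For large $c$ the operator $c-\mathcal P:H^1\to(H^1)^*$ is coercive, since the lower-order terms are bounded by $C(\|z\|_3\|\nabla z\|_2+\|z\|_4^2)$. It is therefore injective. On $H^2_\eta$ we have $\|\mathcal Pz-\Delta z-m_0\times\Delta z\|_2\le C\|z\|_\infty$. By \eqref{GN}, the form $((c-\mathcal P)z,(1-\Delta)v)$ is coercive on $H^2_\eta$ for large $c$. The Lax--Milgram lemma shows that $c-\mathcal P$ maps $H^2_\eta$ onto $L^2$. So $D\in L^2$ implies $F\in H^2_\eta$, and then $B=WF\in H^2_\eta$.

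\medskip
\noindent\underline{\textit{Step III}}: the lower bound for $B\notin H^2_\eta$.

Consider a sequence $T\to0$ and terminal targets with two optimal controls $u\ne v$, such that $Tm_\Omega\rightharpoonup\psi$ in $L^2$. To prove $\liminf T\rho_\Omega(T)\ge r_*$ it suffices to show that $\|\psi\|_2\ge r_*$. By Theorem \ref{T1}(i), $\dist(\Psi_y,\CC)\to0$. Since $\Pi\Psi_y\to\Pi\psi$ in $\HH$, Lemma \ref{L-lambda}(i) gives $\lambda(\psi)\ge1$. That is, whatever the regularity of $B$,
\begin{equation}\label{first}
(\psi,F)=0,\qquad \nu:=(\psi,\Gamma)\ge1 .
\end{equation}
In particular $\|\psi\|_2\ge1/\kappa$.

If $B\notin H^2_\eta$, then by Step II the functional $D$ is unbounded for the $L^2$ norm on $H^2_\eta$, and hence on $H^2_\eta\cap F^\perp$. Its kernel in the latter space is then dense in $F^\perp$. As $\Gamma\in F^\perp$, this gives $r_*=1/\kappa$, and the theorem follows in this case.

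\medskip
\noindent\underline{\textit{Step IV}}: the lower bound for $B\in H^2_\eta$.

Keep the sequence of Step III and put $\omega=(\psi,D)$. For $u\in K$ let $p_u=\nabla j(u)-u$. We claim that there are constants $c_u$ with
\begin{equation}\label{affine}
\|p_u-c_u-\omega s\|\to0\qquad\text{uniformly for }u\in K .
\end{equation}
Let $\|h\|=1$, $\bar h=0$ and $m=m_U$. Following Goh, put $\xi(t)=z(t)-T\hat h(t/T)f_1(m(t))$. Then $\xi(0)=0$ and $\xi(T)=z(T)$. The terms containing $U$ cancel in $Lf_1(m)-m_t\times B$, so
$$\xi_t=L\xi+T\hat h(t/T)\,D(m),\qquad D(m):=\cA'(m)f_1(m)-\cA(m)\times B .$$
By \eqref{z1}, $m$ is within $CT^{1/2}$ of the solution with zero control in $L^\infty H^2$. Hence $D(m)\to D$ in $L^\infty L^2$, uniformly in $u$. Take $D_\varepsilon\in H^1$ with $\|D_\varepsilon-D\|_2\le\varepsilon$, and apply \eqref{linH1} with $g_1=T\hat hD_\varepsilon$ and $g_2=T\hat h(D(m)-D_\varepsilon)$. This gives $\|L\xi\|_{L^2L^2}\le(C\varepsilon+o(1))T^{3/2}$. As $\varepsilon$ is arbitrary, integration in time yields
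$$z(T)=T^2\Big(\int_0^1\hat h\,ds\Big)D+o(T^2)=-T^2\Big(\int_0^1s\,h(s)\,ds\Big)D+o(T^2)\qquad\text{in }L^2(\Omega).$$
By \eqref{grad1}, $\langle p_u,h\rangle=\omega\int_0^1sh\,ds+o(1)$, uniformly in $u$ and in such $h$. This proves \eqref{affine}.

The two optimal controls satisfy $u=P(-p_u)$ and $v=P(-p_v)$. So $g=u-v$ satisfies $g=\theta\,(p_v-p_u)$, where
$$\theta(s)=\big|\{r\in[0,1]:\ a<-rp_u(s)-(1-r)p_v(s)<b\}\big|\in[0,1].$$
The Hessian is self-adjoint, so \eqref{hess1} gives $\|p_v-p_u-\nu\bar g\|=o(1)\|g\|$. It follows first that $0<\|g\|\le C|\bar g|$. Integrating the identity for $g$ then gives $\nu\int_0^1\theta\,ds\to1$. If $\omega\ne0$, then \eqref{affine}, Chebyshev's inequality and Fubini's theorem give $\int_0^1\theta\,ds\le(b-a)/|\omega|+o(1)$. Together with \eqref{first}, this shows that $\psi$ belongs to the closed convex set
$$\mathcal S':=\big\{\psi\in L^2:\ (\psi,F)=0,\ (\psi,\Gamma)\ge\max\big(1,|(\psi,D)|/(b-a)\big)\big\}.$$

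It remains to see that $\mathcal S'$ is the $L^2$ closure of $\mathcal S$. If $\mathcal S\ne\emptyset$, this follows from convexity and the density of $H^2_\eta\cap F^\perp$ in $F^\perp$. If $\mathcal S=\emptyset$, then $|(\cdot,D)|\ge(b-a)|(\cdot,\Gamma)|$ on $F^\perp$. Hence $D\in c\Gamma+\R F$ with $|c|\ge b-a$. Equality is excluded by hypothesis, so $\mathcal S'$ is empty as well. Thus $\|\psi\|_2\ge r_*$, and \eqref{rOmega} is proved.

Finally, $r_*$ is the least norm of an element of $\mathcal S'$ when this set is nonempty. The only $\psi$ with $(\psi,\Gamma)\ge1$ and $\|\psi\|_2\le1/\kappa$ is $\Gamma/\|\Gamma\|_2^2$. It lies in $\mathcal S'$ exactly when $|(D,\Gamma)|\le(b-a)\|\Gamma\|_2^2$.
\end{proof}

\end{document}
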